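# ERROR AMPLIFICATION IN GRADIENT METHODS FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method $x_{t+1}=x_t+\gamma_t(s_t+w_t)$ for a convex function $f:\Re^n\to\Re$ with Lipschitz gradient, where $s_t$ is a descent direction and $w_t$ is an error. No summability is required of the errors, and no boundedness is required of $f$, its level sets, or the iterates. For steepest descent, we show that $\nabla f(x_t)$ eventually stays within a multiple of the error size from the minimum norm vector in the closure of the range of $\nabla f$. The multiple depends only on $n$, and its best value is $\exp(\Theta(n))$. For general descent directions, the corresponding factor is $\exp(\exp(\Theta(n)))$. It follows that whenever a moving average of the errors tends to zero, however slowly, either $f(x_t)\to-\infty$ or $\nabla f(x_t)\to0$. This condition on the errors is also necessary. The conclusion holds even though the errors may drive $f(x_t)$ to $+\infty$, and it fails in infinite dimensions.

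**Key words.** gradient methods, convex functions, nonsummable errors, stochastic approximation, gradient convergence

**AMS subject classifications.** 90C25, 62L20, 65K05

## 1. Introduction.

Let $f:\Re^n\to\Re$ be a convex differentiable function to be minimized, and suppose that for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\forall\,x,y\in\Re^n.\tag{1.1}$$

The function need not have a minimum or a finite infimum. Our subject is the iteration

$$x_{t+1}=x_t+\gamma_t(s_t+w_t),\tag{1.2}$$

in which, with the notation $g_t=\nabla f(x_t)$,

(a) the stepsizes are positive and satisfy

$$\gamma_t\to0,\qquad\sum_{t=0}^\infty\gamma_t=\infty;\tag{1.3}$$

(b) the directions may depend on the past in any way, subject to

$$c_1\|g_t\|^2\le-g_t's_t,\qquad\|s_t\|\le c_2\|g_t\|,\tag{1.4}$$

where $0<c_1\le1\le c_2$;

(c) the errors $w_t$ are arbitrary vectors.

Bertsekas and Tsitsiklis [BeT00] proved, with neither convexity nor any boundedness assumption, that $f(x_t)\to-\infty$ or $g_t\to0$. They require $\sum_t\gamma_t^2<\infty$, together with errors that are either proportional to the stepsize or of zero mean with controlled variance. These conditions limit the total harm that the errors can do to the cost. We ask what remains true when the errors are only small. Is the gradient eventually no larger than a fixed multiple of the error? In particular, is $w_t\to0$ enough for the above alternative?

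Without convexity the answer is negative. Take a bounded function on the line whose graph alternates between ever gentler ascents and descents of a fixed shape. Vanishing errors can carry the iterates over every crest. With convexity, an argument based on convergence of the cost is still unavailable. For the positive convex function

$$f(u,v)=\sqrt{1+u^2+v^2}-v,$$

both the gradient and the velocity tend to zero along the curve $(\tau^{1/3},\tau^{1/2})$, while $f\to+\infty$. Sampling this curve at the times $\tau=1+\sum_{i<t}\gamma_i$ gives a run of (1.2) with $s_t=-g_t$, $w_t\to0$, and $f(x_t)\to+\infty$.

Both questions nevertheless have positive answers for convex $f$. Let $g^*$ be the vector of minimum norm in the closure of the range of $\nabla f$. It is zero when $f$ is bounded below. Define the averaged error by

$$e_{t+1}=(1-L\gamma_t)e_t+L\gamma_tw_t,\qquad e_0=0,\tag{1.5}$$

and note that $\limsup_t\|e_t\|\le\limsup_t\|w_t\|$. We prove that

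$$\limsup_{t\to\infty}\|g_t-g^*\|\le K_n\limsup_{t\to\infty}\|e_t\|\qquad\text{if }s_t=-g_t,\tag{1.6}$$

$$\limsup_{t\to\infty}\|g_t\|\le\hat K_n\Big(\|g^*\|+\limsup_{t\to\infty}\|e_t\|\Big)\qquad\text{under (1.4)}.\tag{1.7}$$

Here $K_n$ depends only on $n$, and $\hat K_n$ only on $n$, $c_1$, $c_2$. Thus a sequence of stepsizes and errors makes the gradients of steepest descent converge to $g^*$ on every convex function satisfying (1.1) if and only if it does so on the single function $L\|x\|^2/2$.

We also determine how the constants grow. For quadratic functions, steepest descent amplifies bounded errors by at most $\sqrt n$. For general convex functions, the best $K_n$ is exponential in $n$. If $c_1<1<c_2$, the best $\hat K_n$ is doubly exponential. We do not determine the bases of these exponentials.

Three bodies of earlier work bear on these results.

(1) Descent and quasi-Fejér arguments can dispense with bounded iterates, but they obtain convergence of the whole gradient sequence from summability conditions. See [PoT73], [BeT00], [LiM22], and, for inexact iterations of nonexpansive maps, [BCP19]. For persistent errors, descent arguments bound the average or the smallest gradient norm [AjS20], which leaves room for large recurring peaks. For convex problems with unbiased noise, last-iterate estimates [ShZ13], [LiZ24] do reach beyond square summable stepsizes. They work by showing that the cost approaches its optimal value, which is false in our setting. We note that (1.4) is the condition stated in the introduction of [BeT00]. The propositions there also allow $\|s_t\|\le c_2(1+\|g_t\|)$, which we do not cover.

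(2) Dynamical systems arguments accommodate errors that vanish only on average [KuC78], [Ben99], and conditions of this kind are known to be necessary and sufficient for convergence to a stable root [WCK96]. Persistent errors are treated in [SoZ98], [TaD17], [RaB18], [Son22], which are the closest predecessors of (1.6). These works assume bounded iterates, a compact constraint set, or growth conditions that yield stability, and their error bounds depend on the function. We know of no earlier bound that is uniform over convex functions, or even over strongly convex functions of arbitrary condition number.

(3) In the absence of errors, the limit $g_t\to g^*$ is known from the theory of nonexpansive maps [Paz71], [BBR78]; see also [HiS24]. In continuous time, estimates of the gradient by the forcing term are called maximal regularity estimates. They are classical in $L^2$ for convex gradient flows [Bre73] and in $L^p$, $1<p<\infty$, for linear flows [DeS64], while the corresponding supremum norm estimate breaks down in Hilbert space [Bai80]. Inequality (1.6) is a nonlinear, finite-dimensional estimate of the last kind.

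Section 2 treats steepest descent with bounded errors. Section 3 passes to general directions and averaged errors, and section 4 gives the consequences for stochastic and incremental methods. Section 5 contains the lower bounds.

## 2. Steepest descent with bounded errors.

In this section (1.3) is not assumed, so constant stepsizes are allowed. The iteration is

$$x_{t+1}=x_t-\gamma_td_t,\qquad d_t=g_t-w_t,\qquad0<\gamma_t\le\frac1{2L}.\tag{2.1}$$

We use two standard facts. First [Nes04, Theorem 2.1.5], for all $x,y$,

$$f(x)\ge f(y)+\nabla f(y)'(x-y)+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{2.2}$$

Second, the closure of the range of $\nabla f$ is convex, since it equals the closure of the domain of the conjugate of $f$ [Roc70, section 23]. Hence $g^*$ is well defined and $(g_t-g^*)'g^*\ge0$. We define $\rho_t\ge0$ by

$$\rho_t^2=\|g_t\|^2-\|g^*\|^2=\|g_t-g^*\|^2+2(g_t-g^*)'g^*,\tag{2.3}$$

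so that $\|g_t-g^*\|\le\rho_t$.

The first lemma compares the iterates with a reference point. We will mostly take this point to be an earlier iterate, a device familiar from last-iterate analysis [ShZ13].

**LEMMA 1.** *Let $z\in\Re^n$, $h=\nabla f(z)$, and $\phi(x)=f(x)-f(z)-h'(x-z)$. Under (2.1), for all integers $0\le a<b$,*

$$\sum_{t=a}^{b-1}\gamma_t\big(\|g_{t+1}\|^2-\|h\|^2+\|d_t-h\|^2\big)\le2\phi(x_a)+2\sum_{t=a}^{b-1}\gamma_t\|w_t\|^2.$$

*Proof.* By (2.2) and $\gamma_t\le1/(2L)$,

$$\phi(x_t)-\phi(x_{t+1})\ge\gamma_t(g_{t+1}-h)'d_t+\gamma_t\|g_{t+1}-g_t\|^2.$$

We also have

$$2(g_{t+1}-h)'d_t=\|g_{t+1}\|^2-\|h\|^2+\|d_t-h\|^2-\|d_t-g_{t+1}\|^2$$

and $\|d_t-g_{t+1}\|^2\le2\|g_{t+1}-g_t\|^2+2\|w_t\|^2$. Therefore

$$2\phi(x_t)-2\phi(x_{t+1})\ge\gamma_t\big(\|g_{t+1}\|^2-\|h\|^2+\|d_t-h\|^2-2\|w_t\|^2\big).$$

Sum over $t$ and use $\phi(x_b)\ge0$. ∎

The dimension enters through the next lemma. It is a perturbed form of Rankin's bound on the number of vectors with pairwise nonpositive inner products [Ran55], proved by the usual trace estimate for the rank (see, e.g., [Alo03]). We write $\alpha^+=\max\{\alpha,0\}$.

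**LEMMA 2.** *If $u_1,\dots,u_N\in\Re^n$ satisfy $3/4\le\|u_k\|^2\le1$ and $\sum_{k<j}(u_k'u_j)^+\le3N/16$, then $N\le4n$.*

*Proof.* The Gram matrix $\Gamma$ has trace $T\ge3N/4$. Its positive entries add up to at most $T+3N/8\le3T/2$. The sum of all its entries is $\|\sum_ku_k\|^2\ge0$, so their absolute values add up to at most $3T$. No entry exceeds 1 in absolute value, and $\Gamma$ has at most $n$ nonzero eigenvalues. Hence

$$T^2\le n\sum_{k,j}\Gamma_{kj}^2\le3nT,$$

and $N\le4T/3\le4n$. ∎

**PROPOSITION 1.** *Let $x_t$ be generated by (2.1).*

(a) *If $\|w_t\|\le\delta$ for $a\le t<b$, then $\rho_b\le20^{4n+1}\max\{\rho_a,2\delta\}$.*

(b) *If $\sum_t\gamma_t=\infty$, then*

$$\limsup_{t\to\infty}\|g_t-g^*\|\le2\cdot20^{4n+1}\limsup_{t\to\infty}\|w_t\|.$$

*Proof.* (a) We will show that each time the gradient passes a new order of magnitude for the last time, it must point in an essentially new direction.

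Fix a positive $\lambda\ge\max\{\rho_a,2\delta\}$. Lemma 1, applied to one step with $z=x_t$, gives

$$\rho_{t+1}^2\le\rho_t^2+\lambda^2,\qquad a\le t<b.\tag{2.4}$$

Next, suppose that $a\le i<j\le b$ and that $\rho_t\ge\rho_i$ for $i<t\le j$. Lemma 1 with $z=x_i$ gives

$$\sum_{t=i}^{j-1}\gamma_t\|d_t-g_i\|^2\le\lambda^2\sum_{t=i}^{j-1}\gamma_t.$$

Thus the weighted mean $\bar d=(x_i-x_j)/\sum_{t=i}^{j-1}\gamma_t$ of the vectors $d_t$ satisfies $\|\bar d-g_i\|\le\lambda$. Monotonicity of $\nabla f$ gives $(g_j-g_i)'\bar d\le0$, and consequently

$$(g_j-g_i)'g_i\le\lambda\|g_j-g_i\|.\tag{2.5}$$

Put $\lambda_k=20^k\lambda$ and $N=4n+1$, and suppose that $\rho_b>\lambda_N$. For $k=0,\dots,N$, let $t_k$ be the last time in $[a,b]$ at which $\rho_t\le\lambda_k$. Then $t_k<b$, and (2.4) yields

$$\lambda_k^2-\lambda^2<\rho_{t_k}^2\le\lambda_k^2.\tag{2.6}$$

In particular, $t_0<\dots<t_N$. Let

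$$q_k=g_{t_k}-g^*,\qquad\eta_k=q_k'g^*\ge0,$$

so that $\|q_k\|^2+2\eta_k=\rho_{t_k}^2$. For $k<j$, inequality (2.5) applies to the times $t_k,t_j$ and gives

$$q_j'q_k+\eta_j\le\|q_k\|^2+\eta_k+\lambda(\lambda_j+\lambda_k)\le2\lambda_k^2+\lambda\lambda_j.\tag{2.7}$$

Taking $k=0$ and using $q_j'q_0\ge-\lambda\lambda_j$, we get $\eta_j\le2\lambda^2+2\lambda\lambda_j$. By (2.6), for $j\ge1$,

$$\|q_j\|^2\ge\lambda_j^2-4\lambda\lambda_j-5\lambda^2\ge\tfrac34\lambda_j^2.$$

The vectors $u_k=q_k/\lambda_k$, $k=1,\dots,N$, therefore have squared norms in $[3/4,1]$. Moreover, (2.7) gives

$$\sum_{1\le k<j\le N}(u_k'u_j)^+\le\sum_{1\le k<j\le N}\big(2\cdot20^{k-j}+20^{-k}\big)\le\frac{3N}{19}.$$

Lemma 2 implies $N\le4n$, a contradiction. Hence $\rho_b\le20^{4n+1}\lambda$, and (a) follows.

(b) Let $\delta>\limsup_t\|w_t\|$, assuming the latter is finite. In Lemma 1, take $a$ large, divide by $\sum_{t=a}^{b-1}\gamma_t$, and let $b\to\infty$. We obtain

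$$\liminf_{t\to\infty}\|g_t\|^2\le\|\nabla f(z)\|^2+2\delta^2\qquad\forall\,z.$$

Taking the infimum over $z$ shows that $\rho_a\le2\delta$ for arbitrarily large $a$. Apply (a) from such a time, and let $\delta$ decrease to $\limsup_t\|w_t\|$. ∎

*Remarks.* (a) If $f$ is quadratic, the component of $g_t$ along a Hessian eigenvector with positive eigenvalue is a moving average of the corresponding components of the errors. The remaining components agree with those of $g^*$. The factor in part (b) can then be replaced by $\sqrt n$.

(b) The proposition does not follow from nonexpansiveness of the gradient step. Let $J$ be the planar rotation by $\pi/2$, and let $F(x)=\epsilon^2x+\epsilon Jx$ with $0<\epsilon\le1$. Then $x'F(x)\ge\|F(x)\|^2/2$, so $x\mapsto x-\gamma F(x)$ is nonexpansive for $0<\gamma\le1$. Yet the circles $\dot z=-\epsilon Jz$ satisfy $\|\dot z+F(z)\|\le\epsilon\|F(z)\|$, so the amplification is unbounded as $\epsilon\to0$.

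The dependence on $n$ is caused by brief peaks of the gradient. Every finite moment obeys a bound free of the dimension.

**PROPOSITION 2.** *Under (2.1), for every $p\ge2$ and every $T$,*

$$\sum_{t<T}\gamma_t\Big[\big(\|g_{t+1}\|^2-\|g_0\|^2\big)^+\Big]^{p/2}\le p^{p/2}\sum_{t<T}\gamma_t\|w_t\|^p.$$

*Proof.* Let $\xi_t=(\|g_t\|^2-\|g_0\|^2)^+$ and $\lambda\ge0$. Split $\{t<T\mid\xi_{t+1}>\lambda\}$ into maximal intervals $\{a,\dots,b-1\}$. On each of them, $\xi_a\le\lambda$, and so $\xi_{t+1}-\lambda\le\|g_{t+1}\|^2-\|g_a\|^2$. Applying Lemma 1 with $z=x_a$ and adding over the intervals, we get

$$\sum_{t<T}\gamma_t(\xi_{t+1}-\lambda)^+\le2\sum_{t<T:\ \xi_{t+1}>\lambda}\gamma_t\|w_t\|^2.$$

For $p=2$, take $\lambda=0$. For $r=p/2>1$, multiply by $\lambda^{r-2}$ and integrate over $\lambda>0$ to obtain

$$\sum_{t<T}\gamma_t\xi_{t+1}^r\le p\sum_{t<T}\gamma_t\|w_t\|^2\xi_{t+1}^{r-1}.$$

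Hölder's inequality completes the proof. ∎

## 3. General descent directions and averaged errors.

Under (1.4), the gradient norm can increase even when there are no errors. We first show that it can increase only by a bounded factor. The proof uses compactness of the sphere of directions, as do the length estimates for steepest descent curves in [MaP91].

**LEMMA 3.** *Let $0<c\le1$. Suppose that $y_0,\dots,y_T$, with gradients $h_t=\nabla f(y_t)$, satisfy for all $t<T$*

$$f(y_t)-f(y_{t+1})\ge c\|h_t\|\,\|y_{t+1}-y_t\|,\qquad\|h_{t+1}\|\le2\|h_t\|.$$

*Then $\|h_T\|\le Q\|h_0\|$, where $Q=(8/c^2)^{(1+8/c)^n}$.*

*Proof.* We may assume $h_0\ne0$. Put $\lambda_k=(8/c^2)^k\|h_0\|$ and $N=\lfloor(1+8/c)^n\rfloor$, and suppose that $\|h_T\|>\lambda_N$. For $k=0,\dots,N$, let $t_k$ be the last time at which $\|h_t\|\le\lambda_k$, and set

$$z_k=y_{t_k}-y_T,\qquad F_k=f(y_{t_k})-f(y_T).$$

We have $z_k\ne0$, because the gradients at the two points differ. Also, $\|h_t\|\ge\lambda_k/2$ for $t_k\le t\le T$. Adding the descent inequalities and then using convexity, we find

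$$\frac c2\lambda_k\|z_k\|\le F_k\le h_{t_k}'z_k\le\lambda_k\|z_k\|.\tag{3.1}$$

Let $k<j$. Then $F_j\le F_k$, and convexity gives $F_k-F_j\ge h_{t_j}'(z_k-z_j)$. By (3.1),

$$h_{t_j}'z_k\le F_k-F_j+\frac2cF_j\le\frac2cF_k\le\frac2c\lambda_k\|z_k\|\le\frac c4\lambda_j\|z_k\|.$$

Thus the unit vectors $u_k=z_k/\|z_k\|$ satisfy $h_{t_j}'(u_j-u_k)\ge c\lambda_j/4$, which implies $\|u_j-u_k\|\ge c/4$. The open balls of radius $c/8$ about $u_0,\dots,u_N$ are disjoint and lie in a ball of radius $1+c/8$. Comparing volumes gives $N+1\le(1+8/c)^n$, a contradiction. ∎

We return to (1.2)–(1.4), and fix the constants

$$c=\frac{c_1}{8c_2},\qquad\bar\gamma=\frac{c_1}{8Lc_2^2},\qquad K_n=20^{4n+2},\qquad\hat K_n=\frac{5Q}c,$$

with $Q$ as in Lemma 3. By (1.3), the difference between any two solutions of the recursion (1.5) tends to zero. We may therefore restart that recursion at any time without changing $\limsup_t\|e_t\|$. For any such solution, let

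$$y_t=x_t-e_t/L,\qquad h_t=\nabla f(y_t).$$

Then

$$y_{t+1}=y_t+\gamma_t(s_t+e_t),\qquad\|h_t-g_t\|\le\|e_t\|.\tag{3.2}$$

**LEMMA 4.** *Suppose that $\gamma_t\le\bar\gamma$ and $\|e_t\|\le\delta$ for $a\le t\le b$. For every such $t$ with $\|h_t\|\ge2\delta/c$,*

$$f(y_t)-f(y_{t+1})\ge\frac{c_1}4\gamma_t\|h_t\|^2,\qquad\|y_{t+1}-y_t\|\le2c_2\gamma_t\|h_t\|.\tag{3.3}$$

*Moreover,*

$$\|g_b\|\le\delta+Q\max\{\|h_a\|,4\delta/c\}.\tag{3.4}$$

*Proof.* For all $t\in[a,b]$ we have $\|s_t+e_t\|\le c_2(\|h_t\|+2\delta)$. Since $L\gamma_tc_2\le1/8$, it follows that

$$\|h_{t+1}\|\le2\max\{\|h_t\|,\delta\}.\tag{3.5}$$

If $\|h_t\|\ge2\delta/c=16c_2\delta/c_1$, then $\|s_t+e_t\|\le2c_2\|h_t\|$ and $\|g_t-h_t\|\le\|h_t\|/16$. Hence

$$-h_t'(s_t+e_t)\ge c_1\|g_t\|^2-c_2\delta\|g_t\|-\delta\|h_t\|\ge\frac{c_1}2\|h_t\|^2.$$

The quadratic upper bound implied by (1.1) now gives

$$f(y_t)-f(y_{t+1})\ge\gamma_t\Big(\frac{c_1}2-2Lc_2^2\gamma_t\Big)\|h_t\|^2,$$

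which proves (3.3).

Inequality (3.4) is clear if $\|h_b\|\le2\delta/c$. Otherwise, let $i\ge a$ be the smallest index such that $\|h_t\|>2\delta/c$ throughout $[i,b]$. Either $i=a$, or $\|h_i\|\le4\delta/c$ by (3.5). In view of (3.3) and (3.5), Lemma 3 applies to $y_i,\dots,y_b$. Together with $\|g_b\|\le\|h_b\|+\delta$, it gives (3.4). ∎

**PROPOSITION 3.** *Let $x_t$ be generated by (1.2), under (1.3) and (1.4).*

(a) *Inequality (1.7) holds. If $s_t=-g_t$ for all $t$, so does (1.6).*

(b) *Suppose that $e_t\to0$. If $g^*=0$, then $g_t\to0$. If $g^*\ne0$, then $f(x_t)\to-\infty$. When $s_t=-g_t$ for all $t$, we have $g_t\to g^*$ in both cases.*

(c) *If the stepsizes and errors are such that $e_t\not\to0$, then the conclusion of (b) fails for $f(x)=L\|x\|^2/2$, $s_t=-g_t$, and $x_0=0$.*

*Proof.* (a) Let $\delta>\limsup_t\|e_t\|$, assuming the latter is finite. We claim that

$$\liminf_{t\to\infty}\|h_t\|\le\frac1c\max\{2\delta,\|g^*\|\}.$$

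Otherwise, $\|h_t\|\ge\theta$ for all large $t$, where $\theta$ exceeds the right-hand side. Choose $z$ with $\|\nabla f(z)\|<c\theta$, and let $\phi\ge0$ be as in Lemma 1. By (3.3), for large $t$,

$$\phi(y_t)-\phi(y_{t+1})\ge2c_2\gamma_t\|h_t\|\big(c\|h_t\|-\|\nabla f(z)\|\big)\ge2c_2\theta\big(c\theta-\|\nabla f(z)\|\big)\gamma_t.$$

This is incompatible with $\sum_t\gamma_t=\infty$, and the claim follows. Applying (3.4) from times $a$ along which the limit inferior is approached, we obtain

$$\limsup_{t\to\infty}\|g_t\|\le\delta+\frac Qc\max\{4\delta,\|g^*\|\}\le\hat K_n(\delta+\|g^*\|).$$

This proves (1.7).

If $s_t=-g_t$, then (3.2) shows that $y_t$ eventually obeys (2.1) with the error $e_t+h_t-g_t$, whose norm is at most $2\|e_t\|$. Proposition 1(b) gives (1.6) with the factor $4\cdot20^{4n+1}+1\le K_n$.

(b) Only the assertion about $f(x_t)$ remains. If $g^*\ne0$, then $\|h_t\|\ge\|g^*\|>0$, so (3.3) holds for all large $t$ and $f(y_t)\to-\infty$. By convexity, $f(x_t)\le f(y_t)+\|g_t\|\,\|e_t\|/L$, and $g_t$ is bounded by (a). Thus $f(x_t)\to-\infty$.

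(c) In this example $g^*=0$, and $g_t$ obeys (1.5), so $g_t=e_t$. ∎

## 4. Stochastic and incremental gradient methods.

We now allow random errors whose size grows with the gradient, as in [BeT00]. The finite-horizon estimate (3.4) lets us prove that the gradients are bounded, after which Proposition 3 applies.

We use the following result from [Ben99, Propositions 4.2 and 4.4]. Let the stepsizes be deterministic and satisfy (1.3). Let $U_t$ be $\mathcal F_{t+1}$-measurable with $E[U_t\mid\mathcal F_t]=0$, where $\mathcal F_t$ is a filtration. Assume one of the following:

- $\sup_tE\|U_t\|^p<\infty$ and $\sum_t\gamma_t^{1+p/2}<\infty$ for some $p\ge2$;
- $E[\exp(v'U_t)\mid\mathcal F_t]\le\exp(A\|v\|^2)$ for a constant $A$ and all $v,t$, and $\sum_t\exp(-\alpha/\gamma_t)<\infty$ for all $\alpha>0$.

Then, with probability 1,

$$\lim_{i\to\infty}\ \max\Bigg\{\bigg\|\sum_{t=i}^{j-1}\gamma_tU_t\bigg\|\ \Bigg|\ j\ge i,\ \ L\sum_{t=i}^{j-1}\gamma_t\le2\Bigg\}=0.\tag{4.1}$$

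**PROPOSITION 4.** *Let $x_t$ be generated by (1.2), under (1.3) and (1.4), with deterministic stepsizes and $w_t=b_t+\zeta_t$. Suppose that $x_t$ is $\mathcal F_t$-measurable, that $\zeta_t$ is $\mathcal F_{t+1}$-measurable, and that with probability 1,*

$$\frac{\|b_t\|}{1+\|g_t\|}\to0,\qquad E[\zeta_t\mid\mathcal F_t]=0.$$

*Suppose also that one of the following holds, where $A$ is a constant:*

(i) *$\zeta_t=0$ for all $t$;*

(ii) *$E[\|\zeta_t\|^p\mid\mathcal F_t]\le A(1+\|g_t\|)^p$ and $\sum_t\gamma_t^{1+p/2}<\infty$, for some $p\ge2$;*

(iii) *$E[\exp(v'\zeta_t)\mid\mathcal F_t]\le\exp\big(A\|v\|^2(1+\|g_t\|)^2\big)$ for all $v$, and $\gamma_t\ln t\to0$.*

*Then, with probability 1, $e_t\to0$ and the conclusions of Proposition 3(b) hold.*

*Proof.* Let $R_t=1+\max_{i\le t}\|g_i\|$, which is nondecreasing and $\mathcal F_t$-measurable. Under each of (i)–(iii), relation (4.1) holds for $U_t=\zeta_t/R_t$. Since $b_t/R_t\to0$, it also holds for $U_t=w_t/R_t$. We fix a sample path with this property.

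Given $\epsilon>0$, choose $a$ such that for all $i\ge a$ we have $\gamma_i\le\bar\gamma$ and the maximum in (4.1) is at most $\epsilon/L$. Restart (1.5) with $e_a=0$. Let $a\le i<j$ with $L\sum_{t=i}^{j-1}\gamma_t\le2$, and put $\pi_t=\prod_{r=t}^{j-1}(1-L\gamma_r)$. Then

$$e_j=\pi_ie_i+L\sum_{t=i}^{j-1}(\pi_{t+1}R_t)\,\gamma_tU_t.$$

The weights $\pi_{t+1}R_t$ are positive, nondecreasing in $t$, and at most $R_j$. Summation by parts therefore gives

$$\|e_j\|\le\pi_i\|e_i\|+\epsilon R_j.$$

Divide the times from $a$ onward into consecutive blocks on which $1\le L\sum_t\gamma_t\le2$. Over a complete block, $\pi_i\le1/2$. By induction, $\|e_t\|\le2\epsilon R_t$ at the start of each block, and hence

$$\|e_t\|\le3\epsilon R_t\qquad\forall\,t\ge a.\tag{4.2}$$

Since $h_a=g_a$, inequality (3.4) now shows that

$$\|g_i\|\le Q\|g_a\|+3\epsilon\hat K_nR_t,\qquad a\le i\le t.$$

For $\epsilon=1/(6\hat K_n)$, this gives $R_t\le R_a+Q\|g_a\|+R_t/2$, so $R_t$ is bounded. Using (4.2) with arbitrary $\epsilon$, we conclude that $e_t\to0$. ∎

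Case (ii) with $p=2$ and $b_t=0$ is the noise model of [BeT00]. For that model, Proposition 4 identifies the limit of the steepest descent gradients when $f(x_t)\to-\infty$, a case in which [BeT00] makes no assertion about them.

Case (i) covers the incremental gradient method. Let $f=\sum_{i=1}^mf_i$ be convex, where the $f_i$ have $L$-Lipschitz gradients but need not be convex. Assume, as in [BeT00], that $\|\nabla f_i(x)\|\le C+D\|\nabla f(x)\|$. One cycle is

$$\psi_0=x_t,\qquad\psi_i=\psi_{i-1}-\gamma_t\nabla f_i(\psi_{i-1}),\qquad x_{t+1}=\psi_m.$$

It has the form (1.2) with $s_t=-g_t$ and $\|w_t\|\le L\sum_i\|\psi_{i-1}-x_t\|$. From

$$\|\psi_i-x_t\|\le(1+L\gamma_t)\|\psi_{i-1}-x_t\|+\gamma_t(C+D\|g_t\|)$$

we get $\|w_t\|=O(\gamma_t(1+\|g_t\|))$. Thus $\nabla f(x_t)\to g^*$ for all stepsizes satisfying (1.3).

## 5. The dependence on the dimension.

The growth rates of $K_n$ and $\hat K_n$ cannot be improved in order, even for well-behaved functions and bounded iterates.

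**PROPOSITION 5.** *Let the stepsizes satisfy (1.3), and let $0\le\theta<1$. For all sufficiently large $n$, there exist a strongly convex real analytic function on $\Re^n$ with Lipschitz gradient, and a bounded run of (1.2) with*

$$\|s_t+g_t\|\le\theta\|g_t\|,\qquad\limsup_{t\to\infty}\|w_t\|\le1,$$

*such that the following holds.*

(a) *If $\theta=0$, then $\limsup_t\|g_t\|\ge2^{n/50}/400$.*

(b) *If $\theta>0$, then $\limsup_t\|g_t\|\ge\exp(\exp(\alpha n))$, where $\alpha>0$ depends only on $\theta$.*

These directions satisfy (1.4) with $c_1=1-\theta$ and $c_2=1+\theta$. We first reduce the construction to a finite system of inequalities between gradients $p_k$ and velocities $-v_k$.

**LEMMA 5.** *Let $p_0,\dots,p_N$ and $v_1,\dots,v_N$ be vectors such that, for $k=1,\dots,N$,*

$$p_{k-1}'v_k>p_k'v_k,\qquad p_k'v_k>p_j'v_k\quad\forall\,j>k.\tag{5.1}$$

*Put $r_k=\max\{\|p_j-v_k\|\mid|j-k|\le1\}$. There exist a strongly convex real analytic $f$ with Lipschitz gradient, and a periodic Lipschitz curve $z(\tau)$, such that*

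$$\max_\tau\|\nabla f(z(\tau))\|\ge\|p_N\|-1,$$

*and for almost every $\tau$, one of the following holds:*

(A) *$\|\dot z+\nabla f(z)\|\le\max\{\|p_0\|,\|p_1\|\}+3$;*

(B) *$\dot z=-v_k$ and $\|\dot z+\nabla f(z)\|\le r_k+1$ for some $k$.*

*Proof.* For a small $\eta>0$, let $I_0=\{0\}$, and let $I_1,\dots,I_N$ be consecutive closed time intervals of lengths $\eta,\dots,\eta^N$, starting at 0. Put $z(0)=0$ and $\dot z=-v_k$ on $I_k$. Choose affine functions $\ell_k$ with gradients $p_k$ such that $\ell_{k-1}(z(\tau))=\ell_k(z(\tau))$ at the common point of $I_{k-1}$ and $I_k$. Let $\Phi(\tau)=\ell_k(z(\tau))$ for $\tau\in I_k$.

The continuous function $\ell_j(z(\tau))-\Phi(\tau)$ vanishes on $I_j$ and has slope $(p_k-p_j)'v_k$ on $I_k$. By (5.1), this slope is positive for $k<j$, so the function is negative before $I_j$. During $I_{j+1}$ it decreases by a positive multiple of $\eta^{j+1}$, and afterward it changes by only $O(\eta^{j+2})$. We can thus fix $\eta$ so that, for every $j$,

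$$\ell_j(z(\tau))<\Phi(\tau)\qquad\text{if }\tau\notin I_j.\tag{5.2}$$

For $\lambda>0$, let

$$f(x)=\lambda\ln\sum_{j=0}^N\exp\big(\ell_j(x)/\lambda\big)+\frac\lambda2\|x\|^2.$$

This function has the required regularity. Its gradient is $\lambda x$ plus a convex combination of the $p_j$, with weights proportional to $\exp(\ell_j(x)/\lambda)$. By (5.2) and compactness, for small enough $\lambda$ the vector $\nabla f(z(\tau))$ is within distance 1 of

- the convex hull of $\{p_j\mid|j-k|\le1\}$, for all $\tau\in I_k$ and all $k\ge0$;
- $p_N$, at the right endpoint of $I_N$.

This gives (B), the lower bound on the gradient, and $\|\nabla f(0)\|\le\max\{\|p_0\|,\|p_1\|\}+1$.

To close the curve, continue it by $\dot z=\nabla f(0)-\nabla f(z)$. By strong convexity, it reaches a ball about 0 on which $\|\nabla f\|\le\|\nabla f(0)\|+1$. From there, move straight to 0 at unit speed. Both of these pieces satisfy (A). Repeat the closed curve periodically. ∎

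*Proof of Proposition 5.* Suppose that the curve of Lemma 5 satisfies, for some $\delta>0$,

$$\|\dot z+\nabla f(z)\|\le\theta\|\nabla f(z)\|+\delta\qquad\text{almost everywhere}.\tag{5.3}$$

Let $x_t=z(\sum_{i<t}\gamma_i)$. Averaging (5.3) over one step, and using $\gamma_t\to0$, gives

$$\Big\|\frac{x_{t+1}-x_t}{\gamma_t}+g_t\Big\|\le\theta\|g_t\|+\delta+o(1).$$

Hence (1.2) holds with $\|s_t+g_t\|\le\theta\|g_t\|$ and $\limsup_t\|w_t\|\le\delta$. By (1.3), every point of the curve is a limit point of $x_t$. After replacing $x_t$ by $x_t/\delta$ and $f(x)$ by $f(\delta x)/\delta^2$, we have

$$\limsup_{t\to\infty}\|w_t\|\le1,\qquad\limsup_{t\to\infty}\|g_t\|\ge\frac{\|p_N\|-1}\delta.\tag{5.4}$$

It remains to find solutions of (5.1) with $\|p_N\|$ large.

(a) We construct exponentially many points with bounded increments whose norms grow like those of a random walk. The main ingredient is a family of helices with geometrically spaced frequencies, in the spirit of Assouad's snowflake embeddings [Ass83].

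Let $m=\lfloor(n-1)/25\rfloor\ge6$. For integers $400\le i\le8\cdot2^m$, put $b_i=i/8$. For $l=0,\dots,m-1$, let $A_{il}$ be the length of $[1,b_i]\cap[2^l,2^{l+1}]$. Define $H_i\in\Re^{2m}$ to have the planar components

$$\sqrt{A_{il}}\,\big(\cos(i/2^l),\,\sin(i/2^l)\big),\qquad l=0,\dots,m-1.$$

Let $E(\sigma)$, $0\le\sigma\le23m$, be the curve that visits the coordinate unit vectors of $\Re^{23m+1}$ in order, at integer times, along quarter circles at speed $\pi/2$. Two of its values are orthogonal whenever their parameters differ by at least 2. Set

$$V_i=\sqrt{b_i}\,E(23\log_2b_i),\qquad P_i=(H_i,V_i)\in\Re^{25m+1}\subset\Re^n.$$

Since $\sum_lA_{il}=b_i-1$, we have $\|P_i\|^2=2b_i-1$. Separating changes of amplitude from changes of direction gives

$$\|H_{i+1}-H_i\|\le\frac1{\sqrt8}+\Big(\sum_{l\ge0}2^l4^{-l}\Big)^{1/2}<2,\qquad\|V_{i+1}-V_i\|\le\frac1{\sqrt8}+\frac{23\pi}{2\sqrt{8i}\,\ln2}<2.$$

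Thus $\|P_{i+1}-P_i\|^2\le8$. For $i<j$, define

$$D(i,j)=P_i'(P_i-P_j)=\frac12\Big(\|P_i-P_j\|^2-\frac{j-i}4\Big).$$

Then $D(i,i+1)\le4$. We bound $D(i,j)$ from below in two cases.

If $j-i\le i/16$, choose $l$ with $2^l\le j-i<2^{l+1}$. Then $2^{l+1}\le b_i$, so $A_{il}=A_{jl}=2^l$. The $l$th planar component contributes at least $4\cdot2^l\sin^2(1/2)\ge0.45(j-i)$ to $\|P_i-P_j\|^2$. Therefore

$$D(i,j)\ge(j-i)/10.\tag{5.5}$$

If $j-i>i/16$, then $V_i'V_j=0$, because $23\log_2(17/16)>2$. Also,

$$H_i'H_j\le\frac12\sum_{l:\ 2^l<b_i}(A_{il}+2^l)\le\frac32b_i-1.$$

Therefore

$$D(i,j)\ge b_i/2\ge25.\tag{5.6}$$

Start from $i_0=400$. Let $i_{k+1}$ be the largest minimizer of $D(i_k,j)$ over $j>i_k$, and continue until $i_N=8\cdot2^m$. Put $p_k=P_{i_k}$ and $v_k=p_{k-1}$. The first inequality in (5.1) holds because $D>0$. The second holds because we selected the largest minimizer.

Since $D(i_k,i_{k+1})\le4$, relations (5.5) and (5.6) imply $i_{k+1}-i_k\le40$. Hence $\|p_{k+1}-p_k\|\le120$ and $r_k\le240$. As $\|p_0\|\le10$, Lemma 5 gives (5.3) with $\theta=0$ and $\delta=241$. Finally,

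$$\|p_N\|-1=\sqrt{2^{m+1}-1}-1\ge2^{m/2}\ge2^{n/50}/\sqrt2,$$

and (a) follows from (5.4).

(b) Let $M\ge3$ be an integer, to be chosen in terms of $\theta$, and let $\epsilon=1/(10M^2)$. Define $N$ by $N+M=\lfloor\exp((n-1)\epsilon^2/4)\rfloor$. There are unit vectors $\xi_1,\dots,\xi_{N+M}\in\Re^{n-1}$ with $|\xi_i'\xi_j|\le\epsilon$ for $i\ne j$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2\exp(-(n-1)\epsilon^2/2)$, and these bounds add up to less than 1.

For $k=0,\dots,N$, let $U_k=M^{-1/2}(\xi_{k+1}+\dots+\xi_{k+M})$. Then

$$\Big|U_i'U_j-\Big(1-\frac{|i-j|}M\Big)^+\Big|\le\frac1{10M}.\tag{5.7}$$

With $\beta=1+1/(2M)$, put

$$p_k=\beta^k\big(U_k,\ M^{-1/2}\big),\qquad v_k=\beta^k\big(U_{k-1},\ -M^{-1/2}\big).$$

Fix $k\ge1$. For $0\le d\le N-k+1$,

$$p_{k-1+d}'v_k=\beta^{2k-1}\beta^d\kappa_d,\qquad\kappa_d=U_{k-1+d}'U_{k-1}-1/M\le1.$$

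If $d<M$, then (5.7) gives $\kappa_d-\kappa_{d+1}\ge0.8/M$, and hence $\beta\kappa_{d+1}<\kappa_d$. Thus $\beta^d\kappa_d$ decreases strictly for $0\le d\le M$. If $d\ge M$, then $\kappa_d<0<\kappa_1$. Together these facts prove (5.1).

Relation (5.7) also gives $\|v_k\|\ge\beta^k$ and $r_k\le CM^{-1/2}\beta^k$, where $C$ is an absolute constant. Choose $M$ so that $CM^{-1/2}\le\theta/2$. In case (B) of Lemma 5,

$$\|\nabla f(z)-v_k\|\le\frac\theta2\big(\|\nabla f(z)\|+\|\nabla f(z)-v_k\|\big)+1,$$

so $\|\dot z+\nabla f(z)\|\le\theta\|\nabla f(z)\|+2$. In case (A), the bound is at most 5, since $\|p_0\|,\|p_1\|\le2$. Thus (5.3) holds with $\delta=5$. We have $\|p_N\|\ge\beta^N$, where $\beta>1$ is fixed and $N$ is exponential in $n$, so (5.4) proves (b). ∎

In infinite dimensions, vanishing errors no longer suffice, even for quadratics. This is a discrete counterpart of the phenomenon in [Bai80]. On $\ell^2$, take $f(x)=\frac12\sum_{i\ge1}2^{-i}x(i)^2$, with $x_0=0$ and $\gamma_t=1/2$ in (2.1). For $m=1,2,\dots$, take a new block of $m$ consecutive coordinates and visit them in decreasing order. While visiting coordinate $i$, apply an error of size $m^{-1/2}$ along it for $2^{i+1}$ iterations.

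The $i$th component of the gradient then reaches at least $0.6\,m^{-1/2}$. Fewer than $2^{i+1}$ iterations remain in the block, so this component keeps at least a quarter of its value. At the end of every block we therefore have $\|g_t\|\ge0.15$, although $f\ge0$ and $w_t\to0$.
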